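# Sparse Johnson-Lindenstrauss Transforms with Arbitrary Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Jayram and Nelson analyze the Sparse Johnson-Lindenstrauss Transform under three axioms on the positions of its non-zeroes: $s$ per column, uniform marginals, and negative correlation. We ask when the transform embeds subspaces if only the first axiom is kept. Let $\Pi$ have unit columns, entries of magnitude at most $1/\sqrt s$, and independent uniform signs, with an *arbitrary* joint law for the magnitudes. For $n\ge2$ and even $q\ge\log n$, we show that the distortion of $\Pi$ on any $n$-dimensional subspace is, in $L_q$ norm, at most a constant times its distortion on the worst $n$-dimensional *coordinate* subspace, plus $O(q/s)$. The proof rests on a matrix Hanson-Wright inequality for a fixed pattern of magnitudes. As an application, we determine the number of rows that a stack of $s$ independent CountSketches needs under worst-case $k$-universal hashing. It is
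$$\Theta\Big(\frac{n+\log(1/\delta)}{\varepsilon^2}+\frac n\varepsilon\Big(\frac{n}{\varepsilon\delta}\Big)^{1/(k-1)}\Big)$$
for small distortion $\varepsilon$ and failure probability $\delta$, large ambient dimension, and $C\log(n/\delta)/\varepsilon\le s\le n/(4\varepsilon)$.

**Keywords and phrases** dimensionality reduction, subspace embeddings, Hanson-Wright inequality, universal hashing

## 1 Introduction

Many algorithms in numerical linear algebra begin by shrinking their input with a random matrix $\Pi\in\mathbb R^{m\times d}$. They need $\Pi$ to be nearly isometric on a subspace that is not known in advance. For $U\in\mathbb R^{d\times n}$ with orthonormal columns, define the *distortion*
$$\Delta(U)=\|U^T\Pi^T\Pi U-I\|.$$
We call $\Pi$ an *$(\varepsilon,\delta,n)$-oblivious subspace embedding* (OSE) if $\mathbb P(\Delta(U)>\varepsilon)\le\delta$ for every such $U$. The case $n=1$ underlies the Johnson-Lindenstrauss lemma [12].

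The Sparse Johnson-Lindenstrauss Transform (SJLT) of Kane and Nelson [13] has entries $\Pi_{r,i}=\eta_{r,i}\sigma_{r,i}/\sqrt s$, where $\eta$ is a random $0/1$ matrix and the $\sigma_{r,i}$ are independent signs. Cohen, Jayram and Nelson [9] gave two short analyses for $n=1$, valid whenever

- **(a)** every column of $\eta$ has $s$ ones;
- **(b)** $\mathbb E\,\eta_{r,i}=s/m$ for all $r,i$;
- **(c)** $\mathbb E\prod_{(r,i)\in S}\eta_{r,i}\le(s/m)^{|S|}$ for every set $S$ of positions.

One example is the *block construction*, a stack of $s$ independent CountSketches [5]. Its rows form $s$ blocks of size $b=m/s$, and a hash function $h_l:[d]\to[b]$ places one non-zero of each column in block $l$.

Nelson and Nguyễn [16] studied the SJLT for $n>1$ and conjectured the parameters below. After progress in [8, 7, 6], Heidary established them for the block construction.

▶ **Theorem 1** ([11]). *The block construction with fully random hash functions is an $(\varepsilon,\delta,n)$-OSE for suitable $m=O((n+\log(1/\delta))/\varepsilon^2)$ and $s=O(\log(n/\delta)/\varepsilon)$.*

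This $m$ is optimal among all OSEs when $\varepsilon,\delta$ are small and $d$ is large [17]. The proof in [11] uses a coupling with independent entries and does not cover limited independence.

The first analysis in [9] suggests a question that presupposes no particular law for $\eta$. That analysis freezes $\eta$ and applies the Hanson-Wright inequality to the signs. It then uses (b) and (c) only to bound the overlap of two columns. So for a single vector it is enough to inspect columns two at a time, as in the code construction of [13]. *What should replace (b) and (c) for subspaces?*

One condition is clearly necessary: any $n$ fixed columns must be nearly orthonormal with high probability. For $T\subset[d]$ with $|T|=n$, write $\Delta(T)$ for the distortion on the span of $\{e_i:i\in T\}$. We show that, at the sparsity of Theorem 1, control of these coordinate subspaces is also sufficient.

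**Our Main Contribution.** Let $\Pi$ have unit columns, entries bounded by $1/\sqrt s$, and independent uniform signs. Assume nothing else about its magnitudes, and let $n\ge2$.

1. For even $q\ge\log n$ and every $U$, we prove $\|\Delta(U)\|_q\lesssim\max_T\|\Delta(T)\|_q+q/s$. A version for tail probabilities holds with a polynomial loss in the failure probability (Theorem 8).
2. Up to constants and the same additive term, the worst-case distortion is given by three statistics of the magnitudes on $n$ columns. They are the heaviest row, the largest total overlap of one column with the others, and the largest overlap of a pair (Corollary 9).
3. We prove the bound in the abstract for the block construction with $k$-universal hashing (Theorem 10). In particular, the parameters of Theorem 1 hold once $k\ge2+\log(n/\delta)/\log(1/\varepsilon)$. For pairwise independent hashing, $\Omega(n^2/(\varepsilon^2\delta))$ rows can be necessary for every $1/\varepsilon\le s\le n/(4\varepsilon)$. That many rows already suffice when $s=1$ [15, 16].

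The first result resembles the theorem of Krahmer and Ward [14], which turns a restricted isometry into a Johnson-Lindenstrauss map using random column signs. Their hypothesis concerns all sets of $n$ columns simultaneously, which forces $s=\Omega(\min\{n,d/m\})$ [4]. Ours concerns one set at a time, so very sparse matrices can satisfy it. In return we need a random sign for every entry.

All three results come from an inequality for fixed $\eta$ (Theorem 5). On a coordinate subspace, $\Pi U$ then has independent entries, and bounds without a leading logarithm are known [3]. For general $U$, the entries within a row are dependent. General matrix chaos inequalities [2] apply, but carry additional logarithmic factors.

## 2 Preliminaries

Logarithms are natural. The symbols $\lesssim$ and $\simeq$ hide absolute constants, and $C,c$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $z_+=\max\{z,0\}$.

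A *pattern* is a matrix $\eta\in[0,1]^{m\times d}$ with $\sum_r\eta_{r,i}^2=s$ for every $i$. For $0/1$ matrices this is (a). Throughout, $\Pi_{r,i}=\eta_{r,i}\sigma_{r,i}/\sqrt s$, where $\eta$ is a fixed or random pattern and the $\sigma_{r,i}$ are independent Rademachers, independent of $\eta$.

Let $u_1,\dots,u_d\in\mathbb R^n$ be the rows of $U$, and let $w_i=|u_i|^2$ be its leverage scores. Then $\sum_iu_iu_i^T=I$, $0\le w_i\le1$, and $\sum_iw_i=n$. Since $\Pi$ has unit columns,
$$\Delta(U)=\frac{\|M\|}s,\qquad M=\sum_{r}\sum_{i\ne j}\eta_{r,i}\eta_{r,j}\sigma_{r,i}\sigma_{r,j}\,u_iu_j^T .$$
Define the *overlaps* $Q_{i,j}=\sum_r\eta_{r,i}^2\eta_{r,j}^2$ for $i\neq j$, with $Q_{i,i}=0$, and put $L_i=\sum_jQ_{i,j}w_j$. Our three statistics are
$$R=\max_r\sum_i\eta_{r,i}^2w_i,\qquad V=\Big\|\sum_iL_i\,u_iu_i^T\Big\|,\qquad W=\Big\|\sum_{i,j}Q_{i,j}\,u_iu_i^T\otimes u_ju_j^T\Big\|.$$
For a coordinate subspace we write $M_T$ for $M$, and the statistics become
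$$R_T=\max_r\sum_{i\in T}\eta_{r,i}^2,\qquad V_T=\max_{i\in T}\sum_{j\in T}Q_{i,j},\qquad W_T=\max_{i,j\in T}Q_{i,j}.$$
The next lemma lets us avoid union bounds over all $d$ columns.

▶ **Lemma 2.** *For every $\tau\ge0$,*
$$V\le\tau+\sum_iw_i(L_i-\tau)_+,\qquad W\le\tau+\sum_{i,j}w_iw_j(Q_{i,j}-\tau)_+ .$$

**Proof.** Suppose $P_a\succeq0$, $\sum_aP_a=I$ and $c_a\ge0$. Then $\sum_ac_aP_a\preceq\tau I+\sum_a(c_a-\tau)_+P_a$, and the norm of the last sum is at most its trace. Apply this to the matrices $u_iu_i^T$ and to the matrices $u_iu_i^T\otimes u_ju_j^T$. ◀

▶ **Lemma 3.** *If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\le\mu$, then $\mathbb E(X-2\mu-a)_+\le e^{-a}$ for all $a$.*

**Proof.** Use $z_+\le e^z$ and $\mathbb Ee^X\le e^{(e-1)\mu}$. ◀

We also need vector-valued hypercontractivity; see [10, Section 3.2].

▶ **Theorem 4** (Bonami, Borell). *Let $X$ be the norm of a homogeneous multilinear polynomial of degree two in independent Rademachers, with coefficients in a normed space. For $q\ge2$, $\|X\|_{2q}\le\frac{2q-1}{q-1}\|X\|_q\le3\|X\|_q$.*

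The Paley-Zygmund inequality applied to $X^q$ then gives
$$\mathbb P\big(X\ge\tfrac12\|X\|_q\big)\ge(1-2^{-q})^2\,9^{-q}\ge12^{-q}.\tag{1}$$

## 3 Proof Overview

**Fixed patterns.** To bound $\mathbb E_\sigma\operatorname{tr}M^q$, we bound multiplication by $M$ on vector-valued polynomials of degree at most $q$. This operator splits into parts that raise, preserve and lower the degree. We take this strategy from Heidary [11], who applies it to a model with independent entries. Our bound on the degree-preserving part is a fixed-pattern version of the shared-factor inequality in [11].

The main work is in the raising part, where we cannot average over positions. Its squared norm has three terms, which we bound using $V$, $R$ and $W$ respectively. The statistic $W$ controls a crossing term, much as the covariance parameter does in [1]. A weighted Cauchy-Schwarz inequality makes this term cost $q(W+q)$ instead of $q^2W$.

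**Coordinate subspaces.** Each of $R_T,V_T,W_T$ forces distortion on $T$. The leverage scores of any $U$ are an average of indicator vectors of $n$-element sets. With Lemma 2, this bounds $R,V,W$ by the distortion on a random coordinate subspace whose law does not depend on $\eta$. We can therefore integrate over any law of $\eta$.

**Universal hashing.** Independence between blocks controls $W$, and also controls $V$ once $R$ is bounded. The parameter $k$ matters only through the heaviest bucket.

## 4 Our analyses

### 4.1 A Hanson-Wright inequality for a fixed pattern

▶ **Theorem 5.** *For every fixed pattern, every $U$, and every even $q\ge2$,*
$$\mathbb E_\sigma\operatorname{tr}M^q\le n\Lambda^q,\qquad\text{where }\ \Lambda=5R+3\sqrt V+2\sqrt{qW}+4q .$$

For $n=1$ we have $R\le1$ and $V=W$, so this is the bound that [9] obtains from Hanson-Wright.

**Proof.** For vector-valued random variables write $\langle F,G\rangle=\mathbb E\,F\cdot G$. We will show that
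$$|\langle F,MF\rangle|\le\Lambda\tag{2}$$
for every $\mathbb R^n$-valued multilinear polynomial $F(\sigma)$ of degree at most $q$ with $\|F\|_2=1$.

This suffices. Let $\mathcal M$ be the operator on such polynomials that multiplies by $M$ and then projects onto degrees at most $q$. It is self-adjoint, so (2) gives $\|\mathcal M\|\le\Lambda$. For a constant unit vector $x$, the polynomial $M^jx$ has degree at most $2j$. Hence $M^{q/2}x=\mathcal M^{q/2}x$ and $\mathbb E\,x^TM^qx\le\Lambda^q$. Summing over an orthonormal basis gives the theorem.

**Passing to Gaussians.** The polynomials $F\cdot MF$ and $|F|^2$ have degree at most three in each variable. Their expectations are therefore unchanged if we replace the signs by independent standard Gaussians $g_\alpha$, indexed by positions $\alpha=(r,i)$. We do so for the rest of the proof.

The partial derivative $\partial_\alpha$ has adjoint $\partial_\alpha^*=g_\alpha-\partial_\alpha$, and
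$$\partial_\alpha\partial_\beta^*=\partial_\beta^*\partial_\alpha+\mathbf 1_{\alpha=\beta}.\tag{3}$$
Multilinear monomials are orthonormal, so every multilinear $G$ of degree at most $q$ satisfies
$$\sum_\alpha\|\partial_\alpha G\|_2^2\le q\|G\|_2^2.\tag{4}$$
For $\alpha=(r,i)$, put $u_\alpha=\eta_{r,i}u_i$ and write $\alpha\in r$. Since $\sum_{\alpha\in r}u_\alpha u_\alpha^T\preceq I$,
$$\sum_{\alpha\in r}(u_\alpha\cdot x)^2\le|x|^2,\qquad\Big|\sum_{\alpha\in r}c_\alpha u_\alpha\Big|^2\le\sum_{\alpha\in r}c_\alpha^2.\tag{5}$$
Write $\alpha\sim\beta$ for distinct positions in the same row. Let $B_{\alpha\beta}=\frac12(u_\alpha u_\beta^T+u_\beta u_\alpha^T)$ if $\alpha\sim\beta$, and $B_{\alpha\beta}=0$ otherwise. Then $M=\sum_{\alpha,\beta} B_{\alpha\beta}g_\alpha g_\beta$. Substituting $g_\alpha=\partial_\alpha+\partial_\alpha^*$ gives
$$M=K+K^*+N,\qquad K=\sum_{\alpha,\beta} B_{\alpha\beta}\partial_\alpha^*\partial_\beta^*,\qquad N=2\sum_{\alpha,\beta} B_{\alpha\beta}\partial_\alpha^*\partial_\beta .$$

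**The degree-preserving part.** Let $\varphi_r=\sum_{\alpha\in r}u_\alpha\cdot\partial_\alpha F$ and $A=\sum_r\|\varphi_r\|_2^2$. Then
$$\langle F,NF\rangle=A-\sum_\alpha\mathbb E(u_\alpha\cdot\partial_\alpha F)^2+\sum_{\alpha\sim\beta}\mathbb E\,(u_\beta\cdot\partial_\alpha F)(u_\alpha\cdot\partial_\beta F).$$
By (4), (5) and $|yz|\le(y^2+z^2)/2$, each of the two sums has absolute value at most $q$.

To bound $A$, note that $A=\langle F,G\rangle$ for $G=\sum_r\sum_{\alpha\in r}u_\alpha\partial_\alpha^*\varphi_r$. Put $H_{r,r'}=\sum_{\alpha\in r}u_\alpha\partial_\alpha\varphi_{r'}$. By (3),
$$\|G\|_2^2=\sum_r\sum_{\alpha\in r}|u_\alpha|^2\|\varphi_r\|_2^2+\sum_{r,r'}\langle H_{r,r'},H_{r',r}\rangle\le RA+\sum_{r,r'}\|H_{r,r'}\|_2^2 .$$
By (5) and (4), the last sum is at most $\sum_{r'}\sum_\alpha\|\partial_\alpha\varphi_{r'}\|_2^2\le qA$. Thus $A^2\le\|G\|_2^2\le(R+q)A$, so $A\le R+q$ and
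$$-2q\le\langle F,NF\rangle\le R+2q.\tag{6}$$

**The raising part.** In $K^*K$, use (3) to move every derivative to the right of every adjoint. This gives $\|KF\|_2^2=2S_2+4S_1+S_0$, where
$$S_2=\sum_{\alpha,\beta}\|B_{\alpha\beta}F\|_2^2,\qquad S_1=\sum_{\alpha,\beta,\beta'}\langle B_{\alpha\beta}\partial_{\beta'}F,\;B_{\alpha\beta'}\partial_\beta F\rangle,$$
$$S_0=\sum_{\alpha,\beta,\alpha',\beta'}\langle B_{\alpha\beta}\partial_{\alpha'}\partial_{\beta'}F,\;B_{\alpha'\beta'}\partial_\alpha\partial_\beta F\rangle .$$

For $\alpha\sim\beta$, convexity gives
$$|B_{\alpha\beta}x|^2\le\tfrac12|u_\alpha|^2(u_\beta\cdot x)^2+\tfrac12|u_\beta|^2(u_\alpha\cdot x)^2 .$$
Summed over all $\alpha\sim\beta$, the right side equals $\sum_iL_i(u_i\cdot x)^2\le V|x|^2$. Hence $S_2\le V$.

Summed over a single row, the same expression is at most $R|x|^2$ by (5). In a non-zero term of $S_1$, all three positions share a row. Therefore
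$$S_1\le\sum_r\sum_{\beta'\in r}\sum_{\alpha,\beta\in r}\|B_{\alpha\beta}\partial_{\beta'}F\|_2^2\le R\sum_{\beta'}\|\partial_{\beta'}F\|_2^2\le Rq .$$

For $S_0$, consider the random $n\times n\times n$ tensor
$$\Theta=\sum_{\alpha,\beta}B_{\alpha\beta}\otimes\partial_\alpha\partial_\beta F=\sum_{i\ne j}u_i\otimes u_j\otimes Y_{i,j},\qquad Y_{i,j}=\sum_r\eta_{r,i}\eta_{r,j}\,\partial_{(r,i)}\partial_{(r,j)}F .$$
In coordinates, $S_0=\mathbb E\sum_{a,b,c}\Theta_{abc}\Theta_{acb}\le\|\Theta\|_2^2$. The definition of $W$ gives
$$\sum_{i\ne j}(Q_{i,j}+q)(u_i\otimes u_j)(u_i\otimes u_j)^T\preceq(W+q)I,$$
and hence
$$\|\Theta\|_2^2\le(W+q)\sum_{i\ne j}\frac{\|Y_{i,j}\|_2^2}{Q_{i,j}+q}.\tag{7}$$

Write $F=\sum_S\hat F(S)\prod_{\alpha\in S}g_\alpha$, and let $\nu_r(S)$ count the positions of $S$ in row $r$. Then
$$\hat Y_{i,j}(S)={\sum_r}'\eta_{r,i}\eta_{r,j}\,\hat F(S\cup\{(r,i),(r,j)\}),$$
where the prime restricts to rows in which neither position lies in $S$. Only sets with $|S|\le q$ contribute. For them, $\sum_r\eta_{r,i}^2\eta_{r,j}^2(\nu_r(S)+1)\le Q_{i,j}+q$. Cauchy-Schwarz with weights $\nu_r(S)+1$ therefore gives
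$$\frac{|\hat Y_{i,j}(S)|^2}{Q_{i,j}+q}\le{\sum_r}'\ \frac{|\hat F(S\cup\{(r,i),(r,j)\})|^2}{\nu_r(S)+1}.$$
Now sum over $S$ and $i\ne j$, and consider a fixed coefficient $|\hat F(S')|^2$. A row with $\nu=\nu_r(S')\ge2$ produces it $\nu(\nu-1)$ times, each with weight $1/(\nu-1)$. Its total weight is thus at most $|S'|\le q$. So the sum in (7) is at most $q$, and $S_0\le q(W+q)$.

Combining these bounds with (6),
$$|\langle F,MF\rangle|\le R+2q+2\sqrt{2V+qW+4Rq+q^2}\le\Lambda,$$
because $\sqrt{4Rq+q^2}\le2R+q$. This proves (2). ◀

### 4.2 Arbitrary patterns: reduction to coordinate subspaces

Fix an even $q\ge2$. Let $\Phi_U=(\mathbb E_\sigma\|M\|^q)^{1/q}$ and $\Phi_T=(\mathbb E_\sigma\|M_T\|^q)^{1/q}$, which are functions of $\eta$. When $q\ge\log n$, Theorem 5 gives
$$\Phi_U^2\lesssim R^2+V+qW+q^2.\tag{8}$$
On coordinate subspaces this can be reversed, except for the last term.

▶ **Lemma 6.** *For every pattern and every $T$,*
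$$R_T\le\Phi_T+1,\qquad V_T\le\Phi_T^2,\qquad qW_T\le2q^2+24\Phi_T^2 .$$

**Proof.** Fix a row $r$ and let $y=(\eta_{r,i}\sigma_{r,i})_{i\in T}$. Averaging $M_T$ over the signs in all other rows leaves $yy^T-\operatorname{diag}(y_i^2)$, whose norm is at least $|y|^2-1$. Jensen's inequality gives the first claim.

The second claim follows from $\mathbb E_\sigma|M_Te_i|^2=\sum_{j\in T}Q_{i,j}$ for $i\in T$.

For the third, take $i,j\in T$ with $Q=Q_{i,j}\ge2q$; smaller overlaps satisfy the bound trivially. The $(i,j)$ entry of $M_T$ is a Rademacher sum whose squared coefficients are at most $1$ and total $Q$. Split it greedily into $q$ independent sums $X_1,\dots,X_q$, each of variance at least $Q/(2q)$. This is possible because each of the first $q-1$ uses variance at most $Q/(2q)+1\le Q/q$.

Since $\mathbb EX_l^4\le3(\mathbb EX_l^2)^2$, Hölder's inequality gives $\mathbb E|X_l|\ge\sqrt{Q/(6q)}$. By symmetry, $\sum_lX_l$ has the law of $\sum_l\xi_l|X_l|$ for fresh signs $\xi_l$. These signs are all positive with probability $2^{-q}$. Hence $\Phi_T\ge\frac12\sum_l\mathbb E|X_l|\ge\sqrt{qQ/24}$. ◀

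▶ **Lemma 7.** *Let $n\ge2$ and $q\ge\log n$. For every $U$ there is a distribution $\pi$ on $n$-element subsets of $[d]$ such that, for every pattern and every $t\ge0$,*
$$\Phi_U^2\lesssim q^2+t^2+n^2\,\mathbb E_{T\sim\pi}(\Phi_T^2-t^2)_+ .$$

**Proof.** The vertices of the polytope $\{w\in[0,1]^d:\sum_iw_i=n\}$ are the indicator vectors of $n$-element sets. So there is a random $n$-element set $T_1$ with $\mathbb P(j\in T_1)=w_j$. Independently, draw two independent indices $\mathbf i,\mathbf j$, each equal to $i$ with probability $w_i/n$.

If $\mathbf i\in T_1$, let $T_2=T_1$. Otherwise obtain $T_2$ by replacing a uniformly random element of $T_1$ with $\mathbf i$. Since $n\ge2$, we have $\mathbb P(j\in T_2\mid\mathbf i)\ge w_j/2$ for all $j$. Let $T_3$ be the lexicographically first $n$-element set containing $\mathbf i$ and $\mathbf j$. Take $\pi$ to be the uniform mixture of the laws of $T_1,T_2,T_3$.

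Put $D_T=(\Phi_T^2-t^2)_+$, so that $\Phi_T^2\le t^2+D_T$. Lemma 6 gives
$$R\le\mathbb E R_{T_1}\le1+\sqrt{t^2+\mathbb ED_{T_1}},$$
$$L_i\le2\,\mathbb E[V_{T_2}\mid\mathbf i=i]\le2t^2+2\,\mathbb E[D_{T_2}\mid\mathbf i=i],$$
$$qQ_{i,j}\le2q^2+24t^2+24\,\mathbb E[D_{T_3}\mid\mathbf i=i,\ \mathbf j=j].$$
Here we ignore indices of leverage score zero, which contribute nothing. By Lemma 2,
$$V\le2t^2+2n\,\mathbb ED_{T_2},\qquad qW\le2q^2+24t^2+24n^2\,\mathbb ED_{T_3}.$$
Substituting into (8) completes the proof. ◀

▶ **Theorem 8.** *Let $\eta$ be a random pattern with any law, let $n\ge2$, and let $U\in\mathbb R^{d\times n}$ have orthonormal columns.*

*(i) For every even $q\ge\log n$,*
$$\|\Delta(U)\|_q\lesssim\max_{|T|=n}\|\Delta(T)\|_q+\frac qs .$$

*(ii) Let $0<\varepsilon,\delta\le\frac12$. Suppose $\mathbb P(\Delta(T)>\varepsilon)\le\varepsilon^2(\delta/n)^{13}$ whenever $|T|=n$. Then, with probability at least $1-\delta$,*
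$$\Delta(U)\lesssim\varepsilon+\frac{\log(n/\delta)}s .$$

**Proof.** (i) Fix $\eta$ and set $t=e^2(\mathbb E_\pi\Phi_T^q)^{1/q}$. If $t>0$, then $(\Phi_T^2-t^2)_+\le t^{2-q}\Phi_T^q$, so the last term in Lemma 7 is at most $n^2e^{-2q}t^2\le t^2$. If $t=0$, that term vanishes. In both cases,
$$\Phi_U\lesssim q+(\mathbb E_\pi\Phi_T^q)^{1/q}.$$
Take $L_q$ norms over $\eta$ and exchange the two expectations, using that $\pi$ does not depend on $\eta$. Dividing by $s$ gives (i).

(ii) Let $q$ be the least even integer with $q\ge\log(4n/\delta)$. Since $n/\delta\ge4$, we have $e^q\le(n/\delta)^{7/2}$, and so $12^q\le(n/\delta)^9$.

Set $t=2\varepsilon s$. If $\Phi_T>t$, then (1) gives $\mathbb P_\sigma(\Delta(T)>\varepsilon)\ge12^{-q}$. The hypothesis therefore implies $\mathbb P_\eta(\Phi_T>t)\le\varepsilon^2(\delta/n)^4$. The entries of $M_T$ have magnitude at most $s$, so $\Phi_T\le sn$ always. Hence
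$$\mathbb E_\eta\big[n^2\,\mathbb E_\pi(\Phi_T^2-t^2)_+\big]\le\delta^4\varepsilon^2s^2 .$$
By Markov's inequality and Lemma 7, $\Phi_U\lesssim q+\varepsilon s$ except with probability $\delta^4$. Given $\eta$, we have $\|M\|\le e\Phi_U$ except with probability $e^{-q}$. Finally, $\delta^4+e^{-q}\le\delta$. ◀

Theorem 8(i), inequality (8) and Lemma 6 together answer the question from the introduction.

▶ **Corollary 9.** *For any random pattern, $n\ge2$, and even $q\ge\log n$,*
$$\sup_U\|\Delta(U)\|_q+\frac qs\ \simeq\ \frac1s\Big(q+\max_{|T|=n}\big\|R_T+\sqrt{V_T}+\sqrt{qW_T}\big\|_q\Big).$$

▶ Remark. The term $q/s$ cannot be removed from Theorem 8(i). Let all columns share one row and otherwise have disjoint supports, so that $\Delta(T)=(n-1)/s$. A unit vector with $q$ equal non-zero coordinates has error $(q-1)/s$ with probability at least $2^{-q}$. Any subspace containing it has $\|\Delta(U)\|_q\ge(q-1)/(2s)$. This example requires $q\gg n$. We do not know whether the term is needed when $q\simeq\log n$.

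▶ Remark. Axiom (c) is one way to bound the three statistics. Suppose $\eta$ is a $0/1$ pattern with $\mathbb E\prod_{(r,i)\in S}\eta_{r,i}\le p^{|S|}$ for some $p\le1$ and all $|S|\le q$. Let $\rho_r=\sum_{i\in T}\eta_{r,i}$. The $(q/2)$-th powers of $Q_{i,j}$, $\sum_{j\in T}Q_{i,j}$ and $\rho_r(\rho_r-1)$ are polynomials in $\eta$ of degree at most $q$ with nonnegative coefficients. As in [9], we may bound their expectations as if the entries were independent Bernoulli variables of mean $p$. The binomial estimate $\|Y\|_q\lesssim\mathbb EY+q$ gives
$$\|Q_{i,j}\|_{q/2}\lesssim mp^2+q,\qquad\Big\|\sum_{j\in T}Q_{i,j}\Big\|_{q/2}\lesssim(mp+q)np+q,$$
$$\sum_r\mathbb E(\rho_r(\rho_r-1))^{q/2}\le m(np)^2\big(C(np+q)\big)^{q-2}.$$
For the second bound, condition on column $i$. For the third, condition on an ordered pair of ones in row $r$. Maxima over $T$ cost only a constant when $q\ge\log n$, so Corollary 9 yields $s\|\Delta(U)\|_q\lesssim p\sqrt{m(n+q)}+np+q$.

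### 4.3 An application: universal hashing

Call a random $h:[d]\to[b]$ *$k$-universal* if, for each $2\le j\le k$, any $j$ distinct keys all receive the same value with probability at most $2b^{1-j}$. Every $k$-wise independent family qualifies. We consider the block construction with $m=sb$ rows and independent $h_1,\dots,h_s$. Put
$$m_k=\frac{n+\log(1/\delta)}{\varepsilon^2}+\frac n\varepsilon\Big(\frac n{\varepsilon\delta}\Big)^{1/(k-1)} .$$

▶ **Theorem 10.** *Let $n,k\ge2$ and $0<\varepsilon,\delta\le\frac12$.*

*(i) If each $h_l$ is $k$-universal, $s\ge C\log(n/\delta)/\varepsilon$ and $m\ge Cm_k$, then the block construction is an $(\varepsilon,\delta,n)$-OSE. The signs need only be $O(\log(n/\delta))$-wise independent.*

*(ii) Suppose $\varepsilon,\delta\le c$, $1/\varepsilon\le s\le n/(4\varepsilon)$, $m\le cm_k$, and $d$ is sufficiently large. Then there is a $k$-universal family for which the block construction is not an $(\varepsilon,\delta,n)$-OSE. For $k=2$, the family can be taken pairwise independent.*

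**Proof of (i).** Let $q$ be the least even integer with $q\ge\log(4n/\delta)$. We show that $s\ge q/\varepsilon$ and $m\ge m_k$ imply $\Delta(U)\lesssim\varepsilon$ with probability at least $1-\delta$. Rescaling $\varepsilon$ by a constant then gives (i). Set $t=10\varepsilon s$.

*Bounding $R$.* Let $\kappa=\min\{k,q+1\}$. Then
$$(em)^{\kappa-1}\ge(n/\varepsilon)^\kappa/\delta .$$
For $\kappa=k$ this follows from the second term of $m_k$. For $\kappa=q+1$ it follows from $m\ge n/\varepsilon^2$ and $e^q\ge n/\delta$.

Sum $w_{i_1}\cdots w_{i_\kappa}$ over all rows and all ordered tuples of distinct keys hashed to that row. This sum has expectation at most $2sn^\kappa b^{1-\kappa}$. Since $w_i\le1$ and $t\ge2\kappa$, a row of total leverage at least $t$ contributes at least $(t/2)^\kappa$. Thus
$$\mathbb P(R\ge t)\le2m\Big(\frac n{5\varepsilon m}\Big)^\kappa\le\frac2e\Big(\frac e5\Big)^\kappa\delta\le\frac\delta4 .$$

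*Bounding $V$.* Define
$$L_i'=\sum_{l=1}^s\min\Big\{t,\ \sum_{j\ne i}w_j\mathbf 1_{h_l(j)=h_l(i)}\Big\}.$$
When $R<t$, we have $L_i=L_i'$ for all $i$. The summands are independent, lie in $[0,t]$, and have mean at most $2n/b$. With $\tau=4sn/b+qt$, Lemma 3 gives $\mathbb E\sum_iw_i(L_i'-\tau)_+\le nte^{-q}\le t\delta/4$. By Markov's inequality and Lemma 2, outside a further event of probability $\delta/4$,
$$V\le4s^2n/m+(q+1)t\lesssim\varepsilon^2s^2 .$$

*Bounding $W$.* Each $Q_{i,j}$ with $i\neq j$ is a sum of $s$ independent indicators of mean at most $2/b$. With $\tau=4s/b+2q$, Lemma 3 gives $\mathbb E\sum_{i,j}w_iw_j(Q_{i,j}-\tau)_+\le n^2e^{-2q}\le\delta/4$. So $W\le4s^2/m+2q+1$ except with probability $\delta/4$. Since $q\lesssim\varepsilon^2m$ and $q\le\varepsilon s$, this gives $qW\lesssim\varepsilon^2s^2$.

When all three bounds hold, $\Lambda\lesssim\varepsilon s$. Theorem 5 and Markov's inequality give $\mathbb P_\sigma(\|M\|>e\Lambda)\le ne^{-q}\le\delta/4$. The signs enter only through $\mathbb E_\sigma\operatorname{tr}M^q$, which is the same for $2q$-wise independent signs. ◀

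**Proof of (ii).** The first term of $m_k$ is necessary for every OSE [17], so it remains to force the second. Let $T=[n]$ and $t=\lfloor2\varepsilon s\rfloor+2$, so that $t\le4\varepsilon s\le n$.

Call a hash function *heavy* if it sends at least $t$ keys of $T$ to one bucket. If some $h_l$ is heavy, Lemma 6 gives $\Phi_T\ge t-1>2\varepsilon s$. Then (1) with $q=2$ gives $\mathbb P_\sigma(\Delta(T)>\varepsilon)\ge1/144$. So if each $h_l$ is heavy with probability at least $\theta$,
$$\mathbb P(\Delta(T)>\varepsilon)\ge\frac{1-(1-\theta)^s}{144}\ge\frac{\min\{1,s\theta\}}{288}.\tag{9}$$
If $bt\le n$, every function is heavy and we are done. Assume $bt>n$, which implies $b\ge2$.

*General $k$.* Put $\theta=\min\{1,\ b(n/(2bt))^k\}$. With probability $1-\theta$, let $h$ be fully random. Otherwise choose a uniformly random $t$-element set $H\subset T$, give all its keys one uniformly random value, and hash the other keys independently and uniformly.

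Let $J$ be a set of $j\le k$ keys. Given $H$, they all collide with probability at most $b^{1-j}(1+b^{|J\cap H|-1})$. Moreover,
$$\mathbb E\,b^{|J\cap H|}\le\sum_{J'\subset J}b^{|J'|}\,\mathbb P(J'\subset H)\le(1+bt/n)^j\le(2bt/n)^k .$$
By the choice of $\theta$, the family is $k$-universal. Since $bt\le4\varepsilon m$, we have $s\theta\ge\min\{1,\ m(n/(8\varepsilon m))^k\}$. By (9), an OSE with $\delta<1/288$ must satisfy
$$m^{k-1}\ge\frac{(n/(8\varepsilon))^k}{288\,\delta}.$$
Taking roots gives the second term of $m_k$, up to an absolute constant.

*Pairwise independence.* Let $f_0:T\to[b]$ have bucket sizes that differ by at most one, and put $\gamma=\min\{n/4,\ n^2/(2b)\}$. Then $f_0$ has at most $n(n-1)/b-\gamma$ ordered colliding pairs. Indeed, it has none if $n\le b$, and at most $n^2/b+b/4-n$ if $n>b$.

Obtain $f_1$ by moving keys into the first bucket until it holds $t$. This adds at most $t^2$ colliding pairs. Choose $f_1$ with probability $\theta=\min\{1,\gamma/t^2\}$ and $f_0$ otherwise. Then mix in the constant map, with the probability that makes the expected number of colliding pairs exactly $n(n-1)/b$. Finally, permute the keys of $T$ and the buckets uniformly, and hash the keys outside $T$ independently and uniformly.

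Any two keys now collide with probability exactly $1/b$, and the law is invariant under relabeling buckets. The family is therefore pairwise independent. It is heavy with probability at least $\theta$, and
$$s\theta\ge\min\Big\{\frac18,\ \frac{n^2}{32\varepsilon^2m}\Big\}.$$
For small $\delta$, (9) forces $m\gtrsim n^2/(\varepsilon^2\delta)\simeq m_2$. ◀
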